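# Instance-Optimal Confidence Intervals for the Nested Value-at-Risk under a Conditional Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value-at-risk (VaR) of a loss that is a conditional expectation, in the black-box model where only simulated cash flows are observed. We assume a known bound on their conditional variance and nothing about the law of the loss. An explicit functional $T_X(\varepsilon)$ of this law gives the cost of a distribution-free confidence interval. A single multilevel algorithm, which does not know the law, returns an interval of length at most $2\varepsilon$ at confidence $1-\delta$ once its budget reaches $CT_X(\varepsilon)\ln(1/\delta)$. Conversely, for every loss law and Gaussian inner noise, any procedure with distribution-free coverage $7/8$ and budget at most $cT_X(\varepsilon)$ returns an interval longer than $\varepsilon$ at least half of the time. The constants are universal. The result is non-asymptotic and covers atoms, singular laws and all levels $\alpha\in[\frac12,1)$.

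**Keywords.** value-at-risk; nested Monte Carlo; multilevel Monte Carlo; adaptive sampling; instance optimality

**MSC.** 65C05; 62G15; 62L05; 91G60

## 1 Introduction

Let $Y$ collect the risk factors up to a time horizon, and let $Z$, independent of $Y$, collect those that follow it. The loss and its VaR at level $\alpha$ are
$$X=\mathbb E[\psi(Y,Z)\mid Y],\qquad \xi_\star=\inf\{\xi:\mathbb P(X\le\xi)\ge\alpha\}.$$
When $X$ has no closed form, the simulation effort must be shared between scenarios $Y$ and inner draws $Z$.

The work presented by Louzi, 2024 treats this problem by stochastic approximation. For a root mean squared error $\varepsilon$, the best complexities of its nested, multilevel and adaptive multilevel schemes are of order
$$\varepsilon^{-3},\qquad \varepsilon^{-5/2},\qquad \varepsilon^{-2}|\ln\varepsilon|^{5/2}$$
(Crépey, Frikha, and Louzi, 2025; Crépey, Frikha, Louzi, and Spence, 2026). These rates require a regular positive density and an expansion of the bias. The tuning depends on the unknown law, notably through a threshold $\lambda$ on the learning rate of the non-averaged schemes. The constants hide the dependence on $\alpha$, which is close to $1$ in practice.

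This leaves a more basic question. For a given portfolio, how much simulation is needed to certify its VaR, and can this amount be attained without knowing the law of the loss? We answer both parts up to universal constants, for black-box simulation with a known conditional variance bound. The cost, for the worst noise compatible with a given loss law, is
$$\boxed{T_X(\varepsilon)=\frac1{v_L^2}\Big(\sum_{\ell=1}^L\sqrt{v_\ell\,\Gamma_{j_\ell}}\Big)^2.}$$
The levels are indexed by probability masses $v_\ell$ around the VaR instead of bias parameters. The quantity $\Gamma_{j_\ell}$ is the average cost of screening a scenario at level $\ell$, and it contains an entropy term. Section 2 gives the definitions.

**Earlier work.** Gordy and Juneja, 2010 analyze uniform nested sampling. Broadie, Du, and Moallemi, 2011 allocate inner draws sequentially. Giles and Haji-Ali, 2019 combine that idea with the multilevel method of Giles, 2008. They obtain $\varepsilon^{-2}|\ln\varepsilon|^2$ for a loss probability under density and higher moment conditions, and study the VaR numerically. Liang et al., 2026 obtain the canonical rate for the expected shortfall under smoothness conditions.

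The closest lower bounds are worst-case statements over classes of laws. Wang et al., 2022 find the order $\varepsilon^{-5/2}$, up to subpolynomial factors, for quantiles with Gaussian noise under local regularity. Lee and Valiant, 2021 determine the cost of estimating the proportion of coins above a threshold when a known gap surrounds it. Nguyen, 2027 treats two families of convex penalties. We know of no earlier characterization of the cost of the nested VaR law by law.

Several tools are borrowed. The entropy in $\Gamma_j$ is the analogue of the gap entropy of Chen and Li, 2016, and our argument for it descends from Farrell, 1964. The reduction to one scenario follows Lee and Valiant, 2021. We also use median elimination (Even-Dar, Mannor, and Mansour, 2006) and randomized debiasing (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Debiasing is combined with screening in Nguyen, 2027 as well.

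Section 2 states the results. Section 3 constructs the algorithm, Section 4 proves the lower bound and Section 5 computes examples. Technical proofs are in Appendices A–D.

## 2 Baseline Setup

Fix $\alpha\in[\frac12,1)$ and write $\bar\alpha=1-\alpha$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1 Simulation Model

**Assumption 1.** $\mathbb V\mathrm{ar}(\psi(Y,Z)\mid Y)\le\sigma^2$ almost surely, for a known $\sigma>0$.

An algorithm with budget $N$ has access to i.i.d. scenarios $Y_1,Y_2,\dots$ At each step it chooses an index $i$ and observes $\psi(Y_i,Z)$ with a new independent $Z$. It may randomize and revisit scenarios, but it sees only the cash flows. After at most $N$ evaluations it returns a closed interval $I$, of length $|I|$. Cost means the number of evaluations. Methods that exploit regularity in $Y$, or share inner draws between scenarios, are outside this model.

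An algorithm is **$\delta$-honest** if $\mathbb P(\xi_\star\in I)\ge1-\delta$ in every model satisfying Assumption 1.

Let $q$ be the left-continuous quantile function of $X$, with $q=-\infty$ on $(-\infty,0]$ and $q=+\infty$ on $[1,\infty)$. On an enlarged space, $X=q(U)$ with $U$ uniform. The **Gaussian model** of this law has $Y=U$ and $\psi=q(U)+\sigma Z$, with $Z$ standard normal.

### 2.2 The Complexity Functional

For a finite nonnegative sequence $b$, set
$$\mathcal E(b)=\sum_ib_i\ln\frac{\mathrm e\sum_tb_t}{b_i}=\inf\Big\{\sum_ib_i\ln\frac{\mathrm e}{\gamma_i}:\gamma_i>0,\ \sum_i\gamma_i\le1\Big\},\tag{1}$$
where zero terms are omitted. By the second expression, $\mathcal E$ is nondecreasing, concave and homogeneous, and $\mathcal E(b)\ge\sum_ib_i$. Halving the $\gamma_i$ shows that a concatenation satisfies $\mathcal E(b,b')\le2\mathcal E(b)+2\mathcal E(b')$.

Define $M_j=\mathbb P(|X-\xi_\star|\le\sigma2^{-j})$, $c_0=1$ and $c_i=4^i(M_{i-1}-M_i)$ for $i\ge1$. The **screening cost** at resolution $j$ is
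$$\boxed{\Gamma_j=\mathcal E(c_0,\dots,c_j)+4^jM_j.}$$
It is nondecreasing in $j$, because $4^jM_j\le c_{j+1}+4^{j+1}M_{j+1}$.

Let $Q(v)=[q(\alpha-v),q(\alpha+v)]$ and $r(v)=|Q(v)|$. For **a prescribed accuracy $\varepsilon>0$**, set
$$v_\ell=\bar\alpha4^{-\ell},\qquad j_\ell=0\vee\Big\lfloor\log_2\frac{\sigma}{r(v_\ell)\vee\varepsilon}\Big\rfloor,\qquad L=\min\{\ell\ge1:r(v_\ell)\le\varepsilon\},$$
$$w_\ell=\sqrt{v_\ell\Gamma_{j_\ell}},\qquad T_k=v_k^{-2}\Big(\sum_{\ell=1}^kw_\ell\Big)^2,\qquad T_X(\varepsilon)=T_L.$$
If $L=\infty$, we set $T_X(\varepsilon)=\infty$. Note that $\mathbb P(X\in\operatorname{int}Q(v))\le2v$, and that
$$j_\ell\ge1\ \Longrightarrow\ Q(v_\ell)\subset[\xi_\star\pm\sigma2^{-j_\ell}]\ \text{ and }\ M_{j_\ell}\ge2v_\ell,\tag{2}$$
where $[x\pm t]=[x-t,x+t]$.

### 2.3 Main Results

**Theorem 1 (Upper Bound).** Let $\delta\in(0,\frac18]$. There is a $\delta$-honest algorithm with budget $N$ whose only inputs are $\alpha,\sigma,\delta,N$, with the following property. In every model satisfying Assumption 1 and for every $\varepsilon>0$,
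$$\boxed{N\ge C\,T_X(\varepsilon)\ln\tfrac1\delta\quad\Longrightarrow\quad\mathbb P\big(\xi_\star\in I,\ |I|\le2\varepsilon\big)\ge1-\delta.}$$

**Theorem 2 (Lower Bound).** Fix any loss law and any $\varepsilon>0$. Every $\frac18$-honest algorithm with budget $N$ satisfies, in the Gaussian model of this law,
$$\boxed{N\le c\,T_X(\varepsilon)\quad\Longrightarrow\quad\mathbb P(|I|>\varepsilon)\ge\tfrac12.}$$

The algorithm in Theorem 2 may be designed for the law in question. Together, the theorems give the following.

**Corollary 1 (Instance Optimality).** Suppose that some $\frac18$-honest algorithm with budget $N$ achieves $\mathbb P(|I|\le\varepsilon)>\frac12$ in the Gaussian model of a loss law. Then the algorithm of Theorem 1, with budget $CN\ln(1/\delta)$, achieves $\mathbb P(|I|\le2\varepsilon)\ge1-\delta$ in every model that has this loss law and satisfies Assumption 1.

In the proofs we rescale so that $\sigma=1$, and write $D_i=2^{-i}$.

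## 3 Adaptive Multilevel Bracketing

### 3.1 Elementary Routines

A **reading** of a scenario, with precision $t\le1$ and error level $\gamma\le1$, is the median of $O(\ln(\mathrm e/\gamma))$ averages of $\lceil8t^{-2}\rceil$ new cash flows. It is *correct* if it lies within $t$ of $X$. By the Chebyshev and Hoeffding inequalities, it is incorrect with probability at most $\gamma$ given $Y$. It costs at most $Ct^{-2}\ln(\mathrm e/\gamma)$.

The next two lemmas are known. Appendix A proves the forms we need.

**Lemma 1 (Selection).** Consider $m$ scenarios with losses $X_1,\dots,X_m$, a precision $D\le1$ and a map $f:\mathbb R\to(-\infty,\infty]$. Assume that $|f(x)-f(X_a)|\le|x-X_a|$ whenever $|x-X_a|\le D$, with $\infty-\infty=0$. At cost $CmD^{-2}\ln(\mathrm e/\gamma)$, one can select $a$ such that $f(X_a)\le\min_bf(X_b)+D$ with probability at least $1-\gamma$.

**Lemma 2 (Debiasing).** Let $g\in C^2[0,1]$. From a coin of unknown bias $\pi$, one can estimate $g(\pi)$ without bias, with a second moment bounded in terms of $g$ only. The number of tosses is independent of their outcomes and has mean at most $C$.

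### 3.2 Markers

The algorithm builds **markers** $(z_\ell,i_\ell,I_\ell)$, starting from $(+\infty,0,\mathbb R)$. For $\ell\ge1$, $I_\ell$ is a compact interval with midpoint $z_\ell$. By construction,
$$I_\ell\subset I_{\ell-1},\quad i_\ell\ge i_{\ell-1},\quad|I_\ell|>16D_{i_\ell},\quad\text{and}\quad|I_\ell|\le32D_{i_\ell}\ \text{ if }i_\ell\ge1.\tag{3}$$
Marker $0$ is always valid. Marker $\ell\ge1$ is **valid** if
$$Q(v_{\ell+1})\subset I_\ell,\qquad[z_\ell\pm4D_{i_\ell}]\subset\operatorname{int}Q(v_\ell),\qquad|I_\ell|\le2r(v_\ell).\tag{4}$$
Thus a valid marker brackets the VaR and also identifies a zone of small probability.

Fix a $C^2$ map $\phi:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Set $S_0=1$. For $\ell\ge1$, let $S_\ell(Y)$ be $\phi$ applied to the probability, given $Y$, that an average of $4^{i_\ell+1}$ cash flows is at most $z_\ell$. By Chebyshev's inequality,
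$$S_\ell=1\ \text{ if }X\le z_\ell-D_{i_\ell},\qquad S_\ell=0\ \text{ if }X\ge z_\ell+D_{i_\ell}.$$
Lemma 2 estimates $S_\ell(Y)$ without bias at expected cost $C4^{i_\ell}$.

The difference $S_\ell-S_{\ell-1}$ vanishes unless $X\in J_\ell$. Here $J_1=[z_1-D_{i_1},\infty)$, and for $\ell\ge2$, $J_\ell$ is the convex hull of $[z_{\ell-1}\pm D_{i_{\ell-1}}]$ and $[z_\ell\pm D_{i_\ell}]$.

### 3.3 One Round

A round has a budget $B$ and a large integer parameter $K$. Given markers $0,\dots,k$, it tries to create marker $k+1$. Set $z=z_k$, $v=v_{k+1}$ and $n=\lceil K/v\rceil$. Draw $n$ new scenarios and declare them *active*.

A **pass** at resolution $i$ with target interval $G$ reads each active scenario with precision $D_i$. It deactivates those whose reading is farther than $D_i$ from $G$. A correct reading therefore keeps a scenario with $X\in G$, and removes one with $\operatorname{dist}(X,G)>2D_i$.

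The passes of Steps 1 and 4, the extraction of Step 3 and each list of Step 4 are called *operations*. An operation at resolution $i$ on $m$ active scenarios has **charge** $b=(m+K)4^i$. All its readings and selections use precision $D_i$ and error level $b/(K^2B)$.

The round is abandoned just before its total charge or its number of evaluations would exceed $B$. It is also abandoned if an instruction is undefined. In particular, the error levels of its operations sum to at most $K^{-2}$.

**Step 1 (Mass Profile).** For $i=1,\dots,i_k$, make a pass with target $[z\pm35D_i]$. Let $n_i$ be the number of active scenarios after the pass at resolution $i$, with $n_0=n$. Set $\widehat M_i=8(n_i+K)/n$.

**Step 2 (Multilevel Estimate).** For $1\le\ell\le k$, set
$$m_{\ell,i}=\sum_{t=0}^i8^{t-i}(\widehat M_t+v_\ell),\qquad\widehat\Gamma_\ell=\mathcal E\big((4^im_{\ell,i})_{0\le i\le i_\ell}\big),\qquad s_\ell=\Big\lceil\log_2\frac{m_{\ell,i_\ell}}{v_\ell}\Big\rceil.$$
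The **filter** of level $\ell$ applies the following passes, all with target $J_\ell$, to a single scenario:

- one at each resolution $i=1,\dots,i_\ell$, with error level $4^im_{\ell,i}/(32\sum_{t\le i_\ell}4^tm_{\ell,t})$;
- then, for $s=1,\dots,s_\ell$, one at resolution $i_\ell$ with error level $2^{-s}/32$.

It accepts if the scenario survives. Let $\pi_\ell(Y)$ be the acceptance probability, and fix $g\in C^2[0,1]$ with $g(\pi)=1/\pi$ on $[\frac12,1]$.

A sample of level $\ell$ runs the filter on a new scenario and equals $0$ upon rejection. Upon acceptance, it is the product of conditionally independent unbiased estimates of $g(\pi_\ell(Y))$ and of $S_\ell(Y)-S_{\ell-1}(Y)$. Both come from Lemma 2, the first with further runs of the filter as tosses. Average
$$N_\ell=\Big\lceil Kv^{-2}\sqrt{v_\ell/\widehat\Gamma_\ell}\,\sum_{\ell'=1}^k\sqrt{v_{\ell'}\widehat\Gamma_{\ell'}}\Big\rceil$$
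independent samples at each level. Let $\hat p$ be $1$ plus the sum of these averages. It estimates $p=\mathbb E[S_k]$.

**Step 3 (Rank Offset).** Return to the scenarios of Step 1. At resolution $i_k$, extract $10K+1$ active scenarios, or all of them if there are fewer, by successive selections with $f(x)=|x-z|$. They form a set $A^0$, which is kept aside. If $k=0$, take $A^0=\varnothing$. With one unbiased estimate $\widehat S_k$ for each of them, set
$$\nu=\sum_{A^0}\widehat S_k+n(\alpha-\hat p).$$

**Step 4 (Bracketing).** Start from $i=i_k$ and $I=I_k$, and repeat the following.

1. Form a list at resolution $i$. Let $f_+(x)=x$ for $x>z$ and $f_-(x)=-x$ for $x<z$, both being $+\infty$ elsewhere. For each sign, make $30K$ successive selections among the active scenarios with $f_\pm$, without replacement. Read each selected scenario and enter $\pm f_\pm(\text{reading})$, or $\pm\infty$ if none was left. Also enter one reading of each member of $A^0$.
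2. Let $x^\pm$ be the entry of increasing rank $30K+\lfloor\nu\pm K/2\rfloor$. Replace $I$ by $I\cap[x^--2D_i,x^++2D_i]$ and **record** it.
3. If $|I|>16D_i$, create marker $k+1$ from $i$, $I$ and its midpoint, and end the round. Otherwise increase $i$ by one and make a pass at this resolution, with the convex hull of $z$ and $I$ as target.

### 3.4 Convergence Analysis

**Proposition 1 (Statistical Error).** Condition on valid markers $0,\dots,k$. For any $B$, with probability at least $1-C/K$, every interval recorded during the round contains $Q(v_{k+2})$, and marker $k+1$ is valid if it is created.

*Proof.* See Appendix B. ∎

### 3.5 Complexity Analysis

**Proposition 2 (Cost of a Round).** Condition on valid markers $0,\dots,k$ with $|I_k|>2\varepsilon$. If $B\ge CK^6T_{k+2}$, then with probability at least $1-C/K$, the round creates marker $k+1$ or records an interval of length at most $2\varepsilon$.

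*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* We first obtain confidence $\frac78$. Run rounds indexed backwards by $s=\lfloor\log_2N\rfloor,\dots,2,1$, with
$$B_s=N2^{-s},\qquad K_s=\lceil K_02^{s/2}\rceil,$$
where $K_0$ is a large universal constant. Return the shortest recorded interval, or $\mathbb R$ if there is none. The cost is at most $N$. The failure probabilities in Propositions 1 and 2 sum to at most $\frac18$. In the absence of failure, the output contains $\xi_\star$.

Suppose now that $N\ge CT_L$. We have $T_{k+1}\ge16T_k$ for all $k\ge1$, and $T_{L+1}\le36T_L$ because $w_{L+1}=w_L/2$. Hence there are at least $L$ rounds. For $1\le s\le L$,
$$K_s^6\,T_{L-s+2}\le CK_0^6\,8^s16^{-s}T_L=CK_0^6\,2^{-s}T_L.$$
So round $s$ meets the budget condition of Proposition 2 for $k=L-s$. By induction, after round $s$ either an interval of length at most $2\varepsilon$ has been recorded, or marker $L-s+1$ exists. Since $|I_L|\le2r(v_L)\le2\varepsilon$, the output has length at most $2\varepsilon$.

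For general $\delta$, split the budget equally among $\lceil32\ln(1/\delta)\rceil$ independent runs. Return the convex hull of the points covered by more than three quarters of their outputs, or $\mathbb R$ if there is no such point. By Hoeffding's inequality, more than three quarters of the runs succeed with probability at least $1-\delta$. The hull then contains $\xi_\star$. Any two covered points lie in a common successful output, so the length bound is preserved. ∎

## 4 Lower Bound

We work in the Gaussian model, translated so that $\xi_\star=0$.

### 4.1 Information from One Scenario

Let $\tau\ge0$ be a bounded stopping time for the cash flows of one scenario. Let $P_x$ be the law of the stopped observations when $X=x$, and let $d(P,P')^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Set
$$\bar P=\int_0^1P_{q(u)}\,\mathrm du,\qquad\bar\tau=\int_0^1\mathbb E_{q(u)}[\tau]\,\mathrm du,\qquad u_j=4^{-j}\mathbb E_0[\tau\wedge4^j],$$
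$$e_0=\inf_x\mathbb E_x[\tau],\qquad e_i=4^{-i}\inf_{|x|\le2^{1-i}}\mathbb E_x[\tau]\quad(i\ge1).$$
The sequence $(u_j)$ is nonincreasing, and $\sum_ic_ie_i\le2\bar\tau$.

**Lemma 3 (Screening Cost).**

(i) If $j=0$ or $|x|\le2^{-j}$, then $d(P_x,P_0)^2+4^{-j}\mathbb E_x[\tau\wedge4^j]\le Cu_j$.

(ii) For every $\mathcal I\subset\{0,\dots,j\}$, we have $u_j\,\mathcal E((c_i)_{i\in\mathcal I})\le C\sum_{i\in\mathcal I}c_ie_i$.

(iii) $u_j\Gamma_j\le C\bar\tau$.

For $\ell\ge1$, let $B_\ell^\pm=\{u:v_{\ell+1}<\pm(u-\alpha)\le v_\ell\}$. These sets are disjoint and have length $\frac34v_\ell$. Let $P_\ell^\pm$ be the average of $P_{q(u)}$ over $B_\ell^\pm$.

**Proposition 3 (Multilevel Perturbation).** For every $k\ge1$ there are $a_1,\dots,a_k\ge0$, not depending on $\tau$, such that
$$\sum_{\ell\le k}a_\ell\ge c\sum_{\ell\le k}w_\ell\qquad\text{and}\qquad\int\frac{\big(\sum_\ell a_\ell(\mathrm dP_\ell^+-\mathrm dP_\ell^-)\big)^2}{\mathrm d\bar P}\le C\bar\tau.\tag{5}$$

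Both results are proved in Appendix D.

### 4.2 Proof of Theorem 2

It suffices to find two Gaussian models whose VaRs differ by more than $\varepsilon$, and under which the law of the output is within $\frac18$ of the original one in total variation. By honesty, $I$ then contains both VaRs with probability at least $\frac12$ in the original model.

Label the scenarios in order of first use, and let $\tau_i$ count the evaluations of scenario $i\le N$. Given the algorithm's randomness and the full streams of all other scenarios, $\tau_i$ is a stopping time for stream $i$. Section 4.1 applies conditionally, and the expectations of the resulting quantities $\bar\tau$ sum to at most $N$.

If $L=\infty$, arbitrarily small changes of the density of $U$ move the VaR to $q(\alpha\pm v)$ for some $v>0$, and $r(v)>\varepsilon$. So let $L<\infty$. Since $w_{L-t}\le2^tw_L$,
$$\sum_{\ell\le L}w_\ell\le\sum_{\ell\le L-3}w_\ell+7w_L.$$

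**Case 1: $\sum_{\ell\le L-3}w_\ell\ge w_L$.** Take $(a_\ell)$ from Proposition 3 with $k=L-3$, and set $\theta=5v_L/\sum_\ell a_\ell$. Then $\theta^2\le C/T_L$. Let $h=\pm4\theta a_\ell/(3v_\ell)$ on $B_\ell^\pm$ for $\ell\le L-3$, and $h=0$ elsewhere. Then $|h|\le\frac12$, and $h$ vanishes on $[\alpha\pm16v_L]$.

Give $U$ the density $1+h$ or $1-h$. The VaR becomes $q(\alpha+5v_L)$ or $q(\alpha-5v_L)$. These differ by at least $r(v_{L-1})>\varepsilon$.

The likelihood ratio of the observations is $\prod_i(1\pm h_i)$, where $h_i$ is the conditional mean of $h(U_i)$ given the data of scenario $i$. We have $\mathbb E[h_i]=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. By (5), the Kullback–Leibler divergence is at most
$$\sum_i\mathbb E[h_i^2]\le C\theta^2N\le CN/T_L.$$
Pinsker's inequality concludes.

**Case 2: $\sum_{\ell\le L-3}w_\ell<w_L$.** With $j=j_L$, we then have $T_L\le64\Gamma_j/v_L$. Let $\Delta=\sup\{v:r(v)\le\varepsilon\}\in[v_L,4v_L]$. Call a scenario *marked* if $|U-\alpha|\le0.9\Delta$. Its loss then lies in $[-\varepsilon,\varepsilon]$.

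Add $3\varepsilon$ to the marked losses. For $x<q(\alpha+1.1\Delta)\wedge2\varepsilon$, the new distribution function is at most $\alpha+1.1\Delta-1.8\Delta<\alpha$. So the new VaR is at least $q(\alpha+1.1\Delta)\wedge2\varepsilon$. Similarly, subtracting $3\varepsilon$ gives a VaR of at most $q(\alpha-1.1\Delta)\vee(-2\varepsilon)$. The two differ by at least $r(1.1\Delta)\wedge2\varepsilon>\varepsilon$.

By Lemma 3(i) and (iii),
$$\Lambda:=\sum_i\mathbb E\big[\mathbf 1_{i\text{ marked}}\,4^{-j}(\tau_i\wedge4^j)\big]\le C\Delta N/\Gamma_j\le CN/T_L.$$
Include the $U_i$ in the experiment, and halt it just before a marked scenario receives its $4^j$-th evaluation. In the original model, this happens with probability at most $\Lambda$. The divergence of the halted experiment from either alternative is zero if $j=0$. Otherwise it is at most $\frac92\varepsilon^24^j\Lambda\le\frac92\Lambda$. The laws of the output are therefore within $\Lambda+\frac32\sqrt\Lambda$ in total variation, which is at most $\frac18$ when $N\le cT_L$. ∎

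## 5 Case Studies

Replacing every $\Gamma_j$ by $1$ in $T_X(\varepsilon)$ gives the order $\bar\alpha/v_L^2$. This is the number of exact samples of $X$ at which the usual order statistic interval shrinks to $Q(v_L)$. Relative to that benchmark, nesting costs the factor
$$\Big(\sum_{\ell\le L}2^{-\ell}\sqrt{\Gamma_{j_\ell}}\Big)^2.$$

**A phase transition.** Suppose that $\mathbb P(\xi_\star<X\le\xi_\star+t)\asymp t^a$ and $\mathbb P(\xi_\star-t\le X\le\xi_\star)\asymp t^b$ as $t\downarrow0$, with $a,b>0$. Here the constants may depend on the law, $\alpha$ and $\sigma$. Then $r(v)\asymp v^{1/(a\vee b)}$ and $M_j\asymp2^{-j(a\wedge b)}$. If $a\wedge b<2$, we get $w_\ell^2\asymp v_\ell^{(a+b-2)/(a\vee b)}$ for $\ell\le L$. Otherwise $\Gamma_j=O((1+j)^2)$. Hence, as $\varepsilon\downarrow0$,
$$T_X(\varepsilon)\asymp\begin{cases}\varepsilon^{-2(a\vee b)}&\text{if }a+b>2,\\ \varepsilon^{-2(a\vee b)}|\ln\varepsilon|^2&\text{if }a+b=2,\\ \varepsilon^{-2-|a-b|}&\text{if }a+b<2.\end{cases}$$
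In this family, nesting costs a bounded factor exactly when $a+b>2$. A continuous positive density has $a=b=1$, so it lies on the critical line and costs $\varepsilon^{-2}|\ln\varepsilon|^2$.

**Extreme levels.** Let $X$ be standard exponential and $\sigma=1$. Then $r(v_\ell)\asymp4^{-\ell}$ and $\Gamma_j\asymp1+\bar\alpha2^j$. Uniformly in $\alpha\in[\frac12,1)$ and $\varepsilon\le\frac12$,
$$T_X(\varepsilon)\asymp\varepsilon^{-2}\Big(\frac1{1-\alpha}+|\ln\varepsilon|^2\Big).$$
The costs of rarity and of nesting add up instead of multiplying.

**The entropy term.** Let $X=-\sqrt V$ with $V$ uniform, $\sigma=1$ and $\varepsilon=\sqrt{\bar\alpha}$. Then $L=1$, and $c_i\asymp1$ for $i\le j_1\asymp|\ln\bar\alpha|$. As $\alpha\uparrow1$,
$$T_X(\varepsilon)\asymp\bar\alpha^{-1}|\ln\bar\alpha|\,\ln|\ln\bar\alpha|.$$
The last factor comes from the entropy, so $\mathcal E$ cannot be replaced by a plain sum.

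## 6 Conclusion

- **Key takeaways.** Under Assumption 1, $T_X(\varepsilon)$ describes the black-box cost of certifying the VaR for each loss law. This holds at fixed confidence and for the worst admissible noise, up to a universal factor in the budget and a factor $2$ in the length. One algorithm attains it for all laws.
- **Next steps.** Our guarantees are in probability and not in $L^2$, and we do not claim that the dependence on $\delta$ is sharp. The constants are large and the algorithm stores scenarios. An instance-optimal recursion with constant memory, and a counterpart for the expected shortfall, are not addressed here.

## Appendix A. Auxiliary Results

*Proof of Lemma 1.* At stage $s=1,2,\dots$, read the remaining scenarios with precision $t_s=D(3/4)^s/6$ and error level $\gamma_s=\gamma2^{-s}/3$. Keep the half, rounded up, with the smallest values of $f(\text{reading})$, and stop when one is left. The minimum of $f(X_a)$ rises by more than $2t_s$ only if a fixed minimizer is misread or at least half of the scenarios are. By Markov's inequality, this has probability at most $3\gamma_s$. We have $\sum_s2t_s=D$ and $\sum_s3\gamma_s=\gamma$. The cost is at most $CmD^{-2}\sum_s(8/9)^s(s+\ln(\mathrm e/\gamma))$. ∎

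*Proof of Lemma 2.* Let $\Delta_0$ be $g$ of one toss. For $m\ge1$, let $\Delta_m$ be $g$ of the mean of $2^m$ tosses, minus the average of $g$ at the two half means. Then $\sum_m\mathbb E[\Delta_m]=g(\pi)$, and Taylor's formula gives $\mathbb E[\Delta_m^2]\le C_g4^{-m}$. Draw $m$ with probability $p_m\propto2^{-3m/2}$ and return $\Delta_m/p_m$. ∎

**Lemma 4.** Let $\ell\ge1$ and $j=j_\ell$. Set $\kappa_0=1$ and $\kappa_t=\mathbb P(|X-\xi_\star|\le70D_t)$ for $t\ge1$. If
$$0\le b_i\le\sum_{t=0}^i2^{(t-i)/2}\,4^t(v_\ell+\kappa_t),\qquad0\le i\le j+5,$$
then $\mathcal E(b)\le C\Gamma_j$.

*Proof.* Let $\tilde c=(c_0,\dots,c_j,4^jM_j)$, so that $\mathcal E(\tilde c)\le2\Gamma_j$. For $t\le7$, we have $4^t(v_\ell+\kappa_t)\le C\tilde c_0$. For $7<t\le j+5$, we have $v_\ell\le M_j$ by (2), and
$$\kappa_t\le M_{t-7}=M_j+\sum_{m=t-6}^j4^{-m}c_m.$$
In both cases, $4^t(v_\ell+\kappa_t)\le C\sum_m2^{-|t-m|}\tilde c_m$. Hence $b_i\le C\sum_m2^{-|i-m|/4}\tilde c_m$.

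Given admissible weights $(\gamma_m)$ in (1), the weights $\gamma_i'=c\sum_m2^{-|i-m|/4}\gamma_m$ are admissible too. They satisfy $\ln(\mathrm e/\gamma_i')\le C(1+|i-m|)\ln(\mathrm e/\gamma_m)$ for every $m$. Summing gives $\mathcal E(b)\le C\mathcal E(\tilde c)$. ∎

## Appendix B. Proof of Proposition 1

We ignore the cap on evaluations, since it only truncates the round. We may assume that $K$ exceeds a universal constant. An event is *likely* if it fails with probability at most $C/K$. Statements about a step apply when that step is completed.

**(a) The profile is an upper bound.** We claim that it is likely that
$$\mathbb P(|X-z|\le35D_i)\le\widehat M_i,\qquad1\le i\le i_k.\tag{6}$$
Let $\mu_i$ be $n$ times the left side. Only indices with $\mu_i\ge K$ matter. Group them according to $\mu_i\in[2^tK,2^{t+1}K)$, and apply Chebyshev's inequality to the smallest target of each group. Except with probability $8/K$, each of these targets contains at least $\mu_i/4$ of the $n$ losses.

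Now consider the $m$ losses nearest to $z$, and let $R$ count their incorrect readings in Step 1. Within a pass the readings are conditionally independent, and the error levels sum to at most $K^{-2}$. The exponential supermartingale bound gives $\mathbb E[K^{2R}]\le\mathrm e^m$, so $\mathbb P(R\ge m/2)\le(\mathrm e/K)^m$. Sum over $m\ge1$. As the targets are nested, it is likely that $n_i\ge\mu_i/8$ for all relevant $i$. This proves (6).

**(b) The multilevel estimate is accurate.** Condition on Step 1 and assume (6). By (4), the $2D_{i_\ell}$-neighborhood of $J_\ell$ lies in $\operatorname{int}Q(v_{\ell-1})$, so its probability is at most $8v_\ell$. More generally,
$$\mathbb P(\operatorname{dist}(X,J_\ell)\le2D_i)\le8v_\ell+\widehat M_i,\qquad1\le i\le i_\ell.$$
Indeed, if $i\ge i_{\ell-1}$, this neighborhood lies in $\operatorname{int}Q(v_{\ell-1})\cup[z_\ell\pm3D_i]$, and $|z_\ell-z|\le|I_\ell|\le32D_i$. If $i<i_{\ell-1}$, then $J_\ell$ and $z$ lie in $I_{\ell-1}$, whose length is at most $32D_i$.

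A scenario outside this neighborhood survives the pass at resolution $i$ with probability at most $\frac18$. Decompose according to the last neighborhood that contains $X$. The probability of surviving resolutions $1,\dots,i$ is then at most $8m_{\ell,i}$. Since $m_{\ell,i-1}\le8m_{\ell,i}$, the first part of the filter has expected cost at most $C\widehat\Gamma_\ell$.

In the second part, scenarios outside the $2D_{i_\ell}$-neighborhood are removed geometrically fast. Its expected cost is at most
$$C4^{i_\ell}\big(m_{\ell,i_\ell}+v_\ell s_\ell^2\big)\le C4^{i_\ell}m_{\ell,i_\ell}\le C\widehat\Gamma_\ell.$$
The filter accepts with probability at most $8v_\ell+8m_{\ell,i_\ell}8^{-s_\ell}\le16v_\ell$.

If $X\in J_\ell$, then $\pi_\ell\ge\frac{15}{16}$ and $\pi_\ell\,g(\pi_\ell)=1$. A sample of level $\ell$ therefore has mean $\mathbb E[S_\ell-S_{\ell-1}]$, second moment at most $Cv_\ell$ and expected cost at most $C\widehat\Gamma_\ell$. So $\hat p$ is unbiased with variance at most $Cv^2/K$, and it is likely that $|\hat p-p|\le v/50$. The numbers rounded up in $N_\ell$ are at least $1$, so the conditional expected cost of Step 2 is at most
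$$CKv^{-2}\Big(\sum_{\ell\le k}\sqrt{v_\ell\widehat\Gamma_\ell}\Big)^2.\tag{7}$$

**(c) The ranks are correct.** Call one of the $n$ scenarios *central* if $|U-\alpha|\le v_k=4v$. Every scenario with $X\in\operatorname{int}Q(v_k)$ is central. It is likely that there are at most $10K$ central scenarios.

It is also likely that all readings of central scenarios, all readings entered in lists and all selections are correct. Indeed, each operation involves at most $CK$ of them, and the error levels sum to at most $K^{-2}$. We verify next that Lemma 1 applies as long as no earlier error has occurred.

After Step 3, every scenario outside $A^0$ has $|X-z|>3D_{i_k}$. To see this, note that a scenario with $|X-z|\le3D_{i_k}$ is central and lies in every target of Step 1, so it stays active. If it were not extracted, all $10K+1$ extracted losses would lie in $[z\pm4D_{i_k}]$. They would all be central, which is impossible. Thus Lemma 1 applies to $f_\pm$.

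The scenarios outside $A^0$, active or not, split into $A^-$, where $X<z$ and $S_k=1$, and $A^+$, where $X>z$ and $S_k=0$.

For $w\in\{\pm v/4,\pm v\}$, the variable $\mathbf 1_{U\le\alpha+w}-S_k$ has mean $\alpha+w-p$, is bounded by $1$ and vanishes on non-central scenarios. Its sum over the $n$ scenarios has variance at most $CK$. The error in $\sum_{A^0}\widehat S_k$ is centered and has variance at most $CK$ too. Together with (b), it is likely that, for these four values of $w$,
$$\big|\#\{U\le\alpha+w\}-|A^-|-\nu-nw\big|\le K/10.$$
Since $|p-\alpha|\le4v$, it is also likely that $|\nu|\le15K$.

Rank the scenarios by $U$, and let $X^\pm$ be the loss of rank $m^\pm=|A^-|+\lfloor\nu\pm K/2\rfloor$. The corresponding values of $U$ lie in $(\alpha+v/4,\alpha+v]$ and $(\alpha-v,\alpha-v/4]$. Hence
$$Q(v_{k+2})\subset[X^-,X^+]\subset Q(v_{k+1})\subset I_k.\tag{8}$$

**(d) The lists locate $X^\pm$.** Assume inductively that the current $I$ and all earlier ones contain $[X^-,X^+]$. A member of $A^-$ with rank at least $m^-$ is central, and its loss lies in $[X^-,z)$. This set is contained in every target used so far, so the scenario is still active. The same holds for members of $A^+$ with rank at most $m^+$. Replacing the deactivated losses of $A^\pm$ by $\pm\infty$ therefore leaves the order statistics $X^-$ and $X^+$ unchanged.

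Form an ideal list from the $30K$ largest active losses of $A^-$, the losses of $A^0$ and the $30K$ smallest active losses of $A^+$. Pad with $-\infty$ or $+\infty$ where needed. The ranks $30K+\lfloor\nu\pm K/2\rfloor$ lie between $14K$ and $46K$, while $|A^0|\le10K+1$. The entries of these ranks are thus at least every omitted loss of $A^-$, and at most every omitted loss of $A^+$. They equal $X^\pm$.

On each side, successive correct selections reproduce the sorted ideal entries to within $D_i$. The readings add at most $D_i$. Order statistics are $1$-Lipschitz in the maximum norm, so $|x^\pm-X^\pm|\le2D_i$. The updated interval satisfies
$$[X^-,X^+]\subset I\subset[X^--4D_i,X^++4D_i],$$
which completes the induction.

If $|I|>16D_i$, its midpoint is more than $4D_i$ away from both ends of $[X^-,X^+]$, on the inside. Also $|I|\le r(v_{k+1})+|I|/2$. With (8), this gives (4). ∎

## Appendix C. Proof of Proposition 2

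Work on the intersection $\mathcal G$ of the likely events of Appendix B, again without the cap on evaluations.

If $i_\ell\ge1$, then (3), (4) and $|I_\ell|>2\varepsilon$ give $r(v_{\ell+1})\vee\varepsilon\le32D_{i_\ell}$. Thus $i_\ell\le j_{\ell+1}+5$ for all $\ell\le k$. For the same reason, Step 4 does not go beyond resolution $j_{k+2}+5$ unless it has recorded an interval of length at most $2\varepsilon$. It suffices to show that neither cap is reached up to that resolution.

**Survivors.** A correctly read survivor of the pass at resolution $t$ is central or satisfies $|X-\xi_\star|\le70D_t$. In Step 1, the second alternative always holds, because $|z-\xi_\star|\le32D_t$. In Step 4, $I$ contains $\xi_\star$ and has length at most $32D_t$. Losses strictly between $z$ and $\xi_\star$, or within $2D_t$ of $z$, are central.

Each reading is incorrect with conditional probability at most $\frac18$. With $n_i=0$ for passes that are not made,
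$$\mathbb E[n_i\mathbf 1_{\mathcal G}]\le n\sum_{t\le i}8^{t-i}(8v+\kappa_t).\tag{9}$$

**Step 2.** Use (9), the bound $K\le nv$, the concavity of $\mathcal E$ and Lemma 4. They give $\mathbb E[\widehat\Gamma_\ell\mathbf 1_{\mathcal G}]\le C\Gamma_{j_{\ell+1}}$. By Markov's inequality, it is likely that
$$\sum_{\ell\le k}\sqrt{v_\ell\widehat\Gamma_\ell}\le CK\sum_{\ell\le k+1}w_\ell.$$
By (7) and Markov's inequality again, it is likely that Step 2 costs at most $CK^4T_{k+2}$.

**Steps 1, 3 and 4.** There are at most three operations at each resolution $i$. Each has charge at most $(n_{i-1}+K)4^i$, where $n_{-1}=n$. Let $b$ be the sequence of all charges up to resolution $j_{k+2}+5$, including one that would exceed the cap. By (9), concavity and Lemma 4,
$$\mathbb E[\mathcal E(b)\mathbf 1_{\mathcal G}]\le Cn\Gamma_{j_{k+2}}\le CKT_{k+2}.$$
So it is likely that the total charge $\Sigma$ satisfies $\Sigma\le\mathcal E(b)\le CK^2T_{k+2}\le B$.

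The operations then cost at most
$$CK\sum_ab_a\ln\frac{\mathrm eK^2B}{b_a}=CK\Big(\mathcal E(b)+\Sigma\ln\frac{K^2B}{\Sigma}\Big)\le CK^3\Big(T_{k+2}+\sqrt{BT_{k+2}}\Big),$$
where we used $\ln x\le\sqrt x$. It is also likely that the estimates $\widehat S_k$ of Step 3 cost at most $CK^24^{i_k}\le CK^2T_{k+2}$. The sum of all these costs is at most $B$ when $B\ge CK^6T_{k+2}$. ∎

## Appendix D. Proofs of the Information Bounds

We use two standard facts, which also hold with $\tau\wedge n$ in place of $\tau$:
$$d(P_x,P_y)^2\le\mathrm{KL}(P_y\|P_x)=\tfrac12(x-y)^2\mathbb E_y[\tau],\qquad\Big|\sqrt{\mathbb E_x[f]}-\sqrt{\mathbb E_y[f]}\Big|\le d(P_x,P_y).\tag{10}$$
Here $f$ is any function of the stopped observations with values in $[0,1]$.

### Proof of Lemma 3

(i) For $j=0$, the event $\{\tau\ge1\}$ does not depend on the observations, and the claim follows. For $j\ge1$, the experiments stopped at $\tau\wedge4^j$ have squared distance at most $u_j/2$. By (10), $4^{-j}\mathbb E_x[\tau\wedge4^j]\le3u_j$. The truncated and full experiments agree on $\{\tau\le4^j\}$, and the complement has probability at most $3u_j$ under both laws. This proves (i).

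(ii) Apply (10) with $f=4^{-i}(\tau\wedge4^i)$, bounding the distance by $\mathrm{KL}(P_x\|P_0)$. We get
$$u_i\le(1+\sqrt2)^2e_i\le6e_i,\tag{11}$$
which is clear for $i=0$ too. We may assume that $u:=u_j>0$. We claim that, for $A\ge1$, the set $\mathcal I_A=\{i\le j:e_i<Au\}$ has at most $\mathrm e^{CA}$ elements.

Let $i_0=\min\mathcal I_A$ and $m=\lceil\log_4(1200A)\rceil$. By (11), $u_{i_0}\le6Au$. Take $i\in\mathcal I_A$ with $i\ge i_0+m$, and choose $|x|\le2^{1-i}$ with $\mathbb E_x[\tau]<4^iAu$. Since $u_{i-m}\le6Au$,
$$P_0(\tau>4^{i-m})\ge u-4^{i-m-j}u_{i-m}\ge0.99u.$$
The experiments stopped at $\tau\wedge4^{i-m}$ have squared distance at most $2\cdot4^{-m}u_{i-m}\le u/100$. Hence $P_x(\tau>4^{i-m})\ge0.75u$. Markov's inequality gives $P_x(\tau>4^{i+m})\le u/1200$. So the event $E_i=\{4^{i-m}<\tau\le4^{i+m}\}$ has $P_x(E_i)\ge u/2$.

On the other hand, data processing gives
$$P_x(E_i)\Big(\ln\frac{P_x(E_i)}{P_0(E_i)}-1\Big)\le\mathrm{KL}(P_x\|P_0)\le2Au,$$
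so $P_0(E_i)\ge\frac u2\mathrm e^{-1-4A}$. Each outcome lies in at most $2m$ of the events $E_i$. They are all contained in $\{\tau>4^{i_0}\}$, which has $P_0$-probability at most $6Au$. Therefore
$$|\mathcal I_A|\le m+24mA\mathrm e^{1+4A}\le\mathrm e^{CA}.$$

Since $e_i/u\ge\frac16$ for $i\le j$, the claim shows that $\gamma_i=\exp(-C'e_i/u)$ satisfies $\sum_{i\le j}\gamma_i\le1$ for a large universal $C'$. Inserting these weights in (1) proves (ii).

(iii) Apply (ii) with $\mathcal I=\{0,\dots,j\}$. By (11), we also have $4^jM_ju_j\le6\cdot4^jM_je_j\le6\bar\tau$. ∎

### Proof of Proposition 3

Write $\Gamma_j'=\mathcal E(c_0,\dots,c_j)$ and $\Gamma_j''=4^jM_j$. Since $\Gamma_0''\le\Gamma_0'$, at least one of
$$W'=\sum_{\ell\le k}\sqrt{v_\ell\Gamma'_{j_\ell}},\qquad W''=\sum_{\ell\le k,\ j_\ell\ge1}\sqrt{v_\ell\Gamma''_{j_\ell}}$$
exceeds $c\sum_{\ell\le k}w_\ell$. We give a construction for each. We use that $(\eta,\mu)\mapsto\int(\mathrm d\eta)^2/\mathrm d\mu$ is jointly convex and subadditive, and nonincreasing in $\mu$.

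**The sum $W'$.** Group the levels according to $\lfloor\log_2\Gamma'_{j_\ell}\rfloor$, and keep the smallest level of each group. Then keep only the best residue class of groups modulo $3$. Set $a_\ell=(v_\ell\Gamma'_{j_\ell})^{1/2}$ on the kept levels and $a_\ell=0$ elsewhere. As $\sqrt{v_\ell}$ is geometric, $\sum_\ell a_\ell\ge cW'$.

We have $\bar P\ge\sum_\ell\frac34v_\ell(P_\ell^++P_\ell^-)$. By subadditivity, (2) and Lemma 3(i), the integral in (5) is at most
$$C\sum_{\ell\text{ kept}}\frac{a_\ell^2}{v_\ell}\,d(P_\ell^+,P_\ell^-)^2\le C\sum_{\ell\text{ kept}}\Gamma'_{j_\ell}u_{j_\ell}.$$
If $j'<j$ are the resolutions of consecutive kept levels, then $\Gamma'_{j'}\le\Gamma'_j/4$. The concatenation inequality gives $\Gamma'_j\le4\mathcal E(c_{j'+1},\dots,c_j)$. For the first kept level, use the whole block starting at $0$. These blocks of indices are disjoint. By Lemma 3(ii), the last sum is at most $C\sum_ic_ie_i\le C\bar\tau$.

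**The sum $W''$.** For each value $j_\ell\ge1$, keep the smallest level that takes it. Set $a_\ell=2^{j_\ell}(v_\ell M_{j_\ell})^{1/2}$ on the kept levels and $a_\ell=0$ elsewhere. Again $\sum_\ell a_\ell\ge cW''$.

Group the kept levels according to the power of two $\mu$ with $\mu\le M_{j_\ell}<2\mu$. Let $R$ be a uniform variable of which $|X|$ is a nondecreasing function. Assign to group $\mu$ the event $\{\mu/2<R\le\mu\}$. These events are disjoint. On the event of a group, $|X|\le2^{-j_\ell}$ for every level $\ell$ of that group. If $P^\mu$ is the average of $P_X$ over this event, then
$$4\bar P\ge\sum_\mu\Big(\mu P^\mu+\sum_{\ell\text{ in group }\mu}v_\ell(P_\ell^++P_\ell^-)\Big).$$

By subadditivity and convexity, it suffices to prove the following within one group. Let $y$ and $x_\ell^\pm$ satisfy $|y|,|x_\ell^\pm|\le2^{-j_\ell}$ for all its levels, and set $\Lambda_\ell^\pm=\mathrm dP_{x_\ell^\pm}/\mathrm dP_y$. Then
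$$\mathbb E_y\Bigg[\frac{\big(\sum_\ell a_\ell(\Lambda_\ell^+-\Lambda_\ell^-)\big)^2}{\mu+\sum_\ell v_\ell(\Lambda_\ell^++\Lambda_\ell^-)}\Bigg]\le C\mu\,\mathbb E_y[\tau].\tag{12}$$
Indeed, averaging (12) over $y$ and summing over the groups gives $C\bar\tau$.

Decompose each ratio as $\Lambda-1=(\Lambda\wedge2-1)+(\Lambda-2)^+$.

For the first part, $|\Lambda\wedge2-1|\le3|\sqrt\Lambda-1|$. By (10), its $L^2(P_y)$ norm is at most $C2^{-j_\ell}\sqrt{\mathbb E_y[\tau]}$. By (2), $v_\ell\le\mu$, so $\sum_\ell a_\ell2^{-j_\ell}\le C\mu$. Bounding the denominator below by $\mu$, this part contributes at most $C\mu\mathbb E_y[\tau]$.

By the Cauchy–Schwarz inequality, the second part contributes at most
$$C\sum_{\ell,\pm}\frac{a_\ell^2}{v_\ell}\,\mathbb E_y\big[\Lambda_\ell^\pm\mathbf 1_{\Lambda_\ell^\pm>2}\big].$$
Under $P_y$, embed the centered partial sums in a Brownian motion $W$, and let $W^*=\sup_{t\le\tau}|W_t|$. Each ratio is the value at $\tau$ of the continuous martingale $\exp\big((x-y)W_t-\frac12(x-y)^2t\big)$, with $|x-y|\le2^{1-j_\ell}$. It reaches $2$ before $\tau$ only if $W^*\ge2^{j_\ell-1}\ln2$. By optional stopping,
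$$\mathbb E_y\big[\Lambda_\ell^\pm\mathbf 1_{\Lambda_\ell^\pm>2}\big]\le2P_y\big(W^*\ge2^{j_\ell-1}\ln2\big).$$
The kept $j_\ell$ are distinct, and $a_\ell^2/v_\ell\le2\mu4^{j_\ell}$. The second part is therefore at most
$$C\mu\sum_j4^jP_y\big(W^*\ge2^{j-1}\ln2\big)\le C\mu\,\mathbb E_y[(W^*)^2]\le C\mu\,\mathbb E_y[\tau],$$
by Doob's inequality. This proves (12). ∎
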